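# The Critical Bandwidth of Iterated Weighted *K*-Means in Gaussian Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feasible weighted $K$-means builds its weight matrix by tapering the covariance of residuals from a pilot classification. The pilot's mistakes therefore enter the distance that is meant to correct them. We ask how wide the taper can be before the correction fails. We consider $n$ units over $T$ periods, with $n=o(T)$ and $\log T=o(n)$, weakly dependent Gaussian errors, and a fixed number of groups with persistently separated, affinely independent trends. The bandwidth satisfies $B/n\to b\in(0,\infty)$. For a class of spline kernels we find an explicit critical value $b_K$ that depends on the kernel alone. It is about $0.63$ for the Bartlett kernel and $0.80$ for the Parzen kernel. Suppose each step of the iteration is solved exactly. If $b<b_K$, then with probability approaching one the iteration reaches the true partition from every starting partition in $O(\log n)$ steps. If $b>b_K$, it reaches the true partition from no incorrect start. The proof rests on a deterministic equivalent for the estimated distances that holds simultaneously for all pilot classifications.

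JEL Classification: C13, C23, C38

Keywords: Bandwidth, Grouped fixed effects, $K$-means clustering, Phase transition, Random matrices, Tapering

## 1 Introduction

$K$-means is a standard tool for estimating latent groups in panel data (Bonhomme and Manresa, 2015). Zhang, Kao and Hwang (2025; hereafter ZKH) adapt it to serial correlation and heteroskedasticity. They compute residuals from a pilot classification, taper the $T\times T$ residual covariance matrix with a kernel $K$ and bandwidth $B$, and weight the $K$-means objective by the inverse. The procedure can then be iterated.

This construction contains a feedback. The residual of a misclassified unit is part of the covariance estimate, so the inverse gives little weight to the direction in which that unit fits badly. A wider band lets the estimate adapt more closely to each residual. How wide can the band be before the procedure stops correcting its pilot?

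The theory in ZKH does not reach this question. It concerns the two-step estimator, requires $B^2/n\to0$, and imposes conditions under which the Euclidean pilot already classifies every unit correctly.

We answer the question for long Gaussian panels with persistently separated groups and $B/n\to b\in(0,\infty)$. Let $\hat K$ be the Fourier transform of the kernel, and define
$$
b_K=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\hat K(\omega)}{\hat K(0)+\hat K(\omega)}\,d\omega. \tag{1}
$$
Under the assumptions of Section 2, and with each step solved exactly, the following holds with probability approaching one. Below $b_K$, the iteration converges to the true partition from every start, including starts chosen after seeing the data. Above $b_K$, every incorrect partition scores strictly better than the truth under its own weight matrix, so the iteration never reaches the truth from an incorrect start. The threshold does not depend on the serial correlation, the number of groups, or their shares.

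The main technical result is a deterministic equivalent for all the estimated distances. It shows that the weighted step acts as if each unit's signal had been moved part of the way toward the mean of its pilot group. That fraction equals one half at $b_K$. The approximation has vanishing relative error uniformly over all pilots, which allows us to follow the iteration down to a single misclassified unit.

This paper contributes to the literature on clustering with an unknown covariance matrix. Chen and Zhang (2021) analyze a covariance-adjusted Lloyd algorithm with a good initial partition and dimension $O(\sqrt n)$. Davis, Díaz and Wang (2021) analyze maximum likelihood in dimension $o(n/\log n)$, as well as an iteration with a warm start. These papers allow weaker separation than we do, but their dimension is too small for the feedback to matter at first order. Lederman et al. (2026) show that a unit's influence on its own centroid can freeze Lloyd's algorithm when noise is very large. The failure studied here operates through the weight matrix, and it persists under strong separation and global optimization. The closest earlier idea is due to Kanter and Sompolinsky (1987), who observed that self-couplings destroy error correction in the pseudo-inverse neural network above load one half. Proposition 6 is the counterpart of their observation for the untapered weight.

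On the random matrix side, Bickel and Levina (2008) study banding when it is consistent, and Jurczak (2015) derives the limiting spectrum of banded sample covariance matrices with bandwidth proportional to $n$. We need quadratic forms of the inverse, evaluated at the data that produced it. Our argument builds on the leave-one-out method (Bai and Silverstein, 2010). Keeping the bandwidth ratio in the limit follows the spirit of Kiefer and Vogelsang (2005), although the relevant ratio here is $B/n$ rather than $B/T$.

Section 2 states the model and the deterministic equivalent. Section 3 establishes the critical bandwidth. Section 4 evaluates it and treats the untapered weight. Section 5 concludes, and all proofs are in the Appendix.

## 2 Asymptotics for the Tapered Weight Matrix

We consider the grouped panel model
$$
y_i=\alpha^0_{g_0(i)}+v_i\in\mathbb R^T,\qquad i\in\{1,\dots,n\},
$$
and let $Y$ be the $n\times T$ matrix with rows $y_i'$. Let $\Gamma_G$ be the set of partitions of the units into $G$ nonempty groups, and let $\gamma_0$ be the true partition. For $\gamma\in\Gamma_G$, let $P_\gamma$ be the projection onto the span of its group indicators, and put $M_\gamma=I-P_\gamma$. We write $\operatorname{dist}(\gamma,\lambda)$ for the number of units on which two partitions disagree under the best relabeling.

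The tapered covariance estimator based on a pilot $\gamma$ is
$$
\hat\Sigma(\gamma)=\big(n^{-1}Y'M_\gamma Y\big)\star\mathcal K,\qquad \mathcal K=\big[K((s-t)/B)\big]_{1\le s,t\le T},
$$
where $\star$ is the entrywise product and $B$ is an integer. After concentrating out the centroids, the weighted $K$-means objective at $\lambda\in\Gamma_G$ is
$$
Q(\lambda\mid\gamma)=\min_{\alpha\in\mathbb R^{GT}}\sum_{i=1}^n(y_i-\alpha_{\lambda(i)})'\hat\Sigma(\gamma)^{-1}(y_i-\alpha_{\lambda(i)})
=\operatorname{tr}\{M_\lambda Y\hat\Sigma(\gamma)^{-1}Y'\}.
$$
An *update* of $\gamma$ is any minimizer of $Q(\cdot\mid\gamma)$ over $\Gamma_G$. The two-step estimator makes one update, and the iterated estimator makes repeated updates. Limits are taken as $n\to\infty$, and $C_0$ is a fixed constant.

**Assumption 1** *The $v_i$ are i.i.d. $N(0,\Sigma)$, where $C_0^{-1}I\preceq\Sigma\preceq C_0I$ and $\max_t\sum_s|s-t|\,|\Sigma_{st}|\le C_0$.*

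**Assumption 2** *(a) $G\ge2$ is fixed, and the share of group $g$ tends to $\pi_g>0$.*

*(b) For $g<G$, $\alpha_g^0-\alpha_G^0=\tau_n\delta_g$, where $\tau_n\in(0,1]$ and the nonrandom vectors $\delta_g$ satisfy $\|\delta_g\|_\infty\le C_0$.*

*(c) The periods can be divided into consecutive blocks with lengths between $\ell$ and $2\ell$, where $\ell\to\infty$ and $\ell=o(\sqrt n)$, so that*
$$
\frac1{|I|}\sum_{t\in I}\delta_{gt}(\Sigma^{-1}\delta_h)_t\to\Omega_{gh}
$$
*uniformly over blocks $I$. The $(G-1)\times(G-1)$ matrix $\Omega$ is positive definite.*

**Assumption 3** *$K(x)=\int\phi(r)\phi(r+x)\,dr$, where $\phi$ is piecewise polynomial with finitely many knots and vanishes outside $[0,1]$. Also, $\int\phi^2=1$ and $\int\phi\ne0$.*

**Assumption 4** *$B/n\to b\in(0,\infty)$, $T/n\to\infty$, and $\log T=o(n)$.*

Assumption 1 adds normality to the conditioning and decay requirements of ZKH. It does not require stationarity. In Assumption 2, the usual well-separated case is $\tau_n=1$. Part (c) is stronger than the usual separation condition, since it requires affinely independent trends whose separation is stable over time. For example, let the errors be a stationary autoregression and let $T$ be polynomial in $n$. Then (c) holds with probability approaching one for trends drawn as independent, nondegenerate stationary autoregressions with bounded i.i.d. innovations.

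Assumption 3 covers the Bartlett kernel, with $\phi=1$ on $[0,1]$, and the Parzen kernel, with $\phi(r)=\sqrt3(1-|2r-1|)$. It implies that $\hat K(\omega)=\int K(x)e^{-i\omega x}dx$ is nonnegative, is positive almost everywhere, and integrates to $2\pi$. Hence
$$
\beta(x)=\frac1{2\pi}\int\frac{x\hat K(\omega)}{\hat K(0)+x\hat K(\omega)}\,d\omega
$$
increases continuously and strictly from $0$ to $\infty$. Define
$$
\chi=\beta^{-1}(b),\qquad \kappa=b\hat K(0),\qquad m=\chi/\kappa,\qquad \nu=\chi/(1+\chi).
$$
Since $b_K=\beta(1)$, we have $b<b_K$ exactly when $\chi<1$.

Let $Z$ be $\tau_n$ times the $n\times(G-1)$ matrix of demeaned indicators of the true groups $g<G$. Put
$$
S=Z\Omega Z',\qquad H_\gamma=\{(I+S)^{-1}+\chi M_\gamma\}^{-1}.
$$

**Theorem 1** *Let Assumptions 1–4 hold, and fix $\epsilon>0$. With probability approaching one, $\hat\Sigma(\gamma)$ is invertible for every $\gamma\in\Gamma_G$, and*
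$$
\left|\frac{a'Y\hat\Sigma(\gamma)^{-1}Y'a}{mT\,a'H_\gamma a}-1\right|\le\epsilon \tag{2}
$$
*simultaneously for all $\gamma\in\Gamma_G$ and all nonzero $a\in\mathbb R^n$ with $\mathbf 1'a=0$.*

The choice $\chi=0$ gives $H_\gamma=I+S$, which corresponds to the infeasible weight $\Sigma^{-1}$. The feedback from the pilot is thus summarized by the term $\chi M_\gamma$. The Woodbury identity gives
$$
H_\gamma=J_\gamma+J_\gamma Z\big(\Omega^{-1}+\nu Z'M_\gamma Z\big)^{-1}Z'J_\gamma,\qquad J_\gamma=(1-\nu)I+\nu P_\gamma. \tag{3}
$$
The signal enters through $J_\gamma Z$, in which each unit is moved a fraction $\nu$ toward the mean of its pilot group.

**Remark 1** *Suppose $\hat\Sigma(\gamma)$ is replaced by $m^{-1}\{\Sigma+(\chi/T)Y'M_\gamma Y\}$. The weighted Gram matrix is then exactly $mT\{(Y\Sigma^{-1}Y'/T)^{-1}+\chi M_\gamma\}^{-1}$, which has the form in (2). Within the sample, tapering therefore acts like linear shrinkage (Ledoit and Wolf, 2004), with the unknown $\Sigma$ as the target.*

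## 3 Iterated Weighted *K*-means

Our main result describes the iteration from all starting points at once.

**Theorem 2** *Let Assumptions 1–4 hold with $\tau_n=1$. There are constants $c,C>0$ such that, with probability approaching one, $\gamma_0$ is the only update of $\gamma_0$ and the following hold simultaneously for all $\gamma\in\Gamma_G\setminus\{\gamma_0\}$.*

*(a) If $b<b_K$, then $Q(\gamma_0\mid\gamma)\le Q(\gamma\mid\gamma)-cT$. Every sequence of updates starting from $\gamma$ reaches $\gamma_0$ within $C\log\{1+\operatorname{dist}(\gamma,\gamma_0)\}$ steps.*

*(b) If $b>b_K$, then $Q(\gamma_0\mid\gamma)\ge Q(\gamma\mid\gamma)+cT$. No sequence of updates starting from $\gamma$ ever reaches $\gamma_0$.*

The truth is a fixed point on both sides of the threshold, so an analysis that begins with a correct pilot cannot detect the transition. What changes is the basin of attraction, which collapses from all of $\Gamma_G$ to the single point $\gamma_0$.

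**Remark 2** *Part (a) counts exact minimizations and makes no claim about their computational cost. Part (b) also applies to any local search that starts from the current partition and does not increase $Q(\cdot\mid\gamma)$.*

Tapering commutes with rescaling the periods. Theorem 2 therefore extends to rescaled panels, whose error variances may differ across periods by unbounded factors.

**Corollary 3** *Under the conditions of Theorem 2, suppose the procedure is applied to $s_ty_{it}$, where the $s_t$ are arbitrary nonzero numbers that may depend on $n$. Let $\hat\gamma$ be any pilot computed from the data. The probability that the iteration started at $\hat\gamma$ reaches $\gamma_0$ tends to one if $b<b_K$. It equals $P(\hat\gamma=\gamma_0)+o(1)$ if $b>b_K$.*

For example, suppose the groups share a common mean in period one and $s_1$ grows sufficiently fast. Euclidean $K$-means then sorts the units by $v_{i1}$ alone and misses $\gamma_0$. Iterated weighted $K$-means started from this pilot has the oracle property when $b<b_K$, and fails with probability approaching one when $b>b_K$.

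The same threshold governs the two-step estimator.

**Theorem 4** *Let the conditions of Theorem 2 hold with $b\ne b_K$. Let $\hat\gamma$ be any pilot and $\hat\lambda$ any update of it. Put $\gamma^*=\gamma_0$ if $b<b_K$, and $\gamma^*=\hat\gamma$ if $b>b_K$.*

*(a) If $G=2$ and $\operatorname{dist}(\hat\gamma,\gamma_0)=o_p(n)$, then $\operatorname{dist}(\hat\lambda,\gamma^*)=o_p(1)\cdot\operatorname{dist}(\hat\gamma,\gamma_0)$.*

*(b) If the group shares of $\hat\gamma$ are bounded away from zero and $\operatorname{tr}(P_{\hat\gamma}P_{\gamma_0})\to_p1$, then $\operatorname{dist}(\hat\lambda,\gamma^*)=o_p(n)$.*

In part (a), one step removes almost all of the pilot's errors below the threshold and retains almost all of them above it. The trace condition in (b) says that Pearson's statistic for the table of pilot groups against true groups is $o_p(n)$. It holds for a uniformly random classification. Above the threshold, such a classification is returned almost unchanged, although the true groups are well separated.

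Weaker separation lowers the bandwidth at which the pilot overtakes the truth.

**Proposition 5** *Let Assumptions 1–4 hold with $G=2$ and $n\tau_n^2\pi_1\pi_2\Omega\to s\in(0,\infty)$. Fix $\eta>0$. With probability approaching one, for all $\gamma$ with $\operatorname{dist}(\gamma,\gamma_0)\ge\eta n$, the difference $Q(\gamma_0\mid\gamma)-Q(\gamma\mid\gamma)$ is negative if $b<\beta(s/(1+s))$ and positive if $b>\beta(s/(1+s))$.*

Since $\beta(x)\le x/\hat K(0)$, this critical ratio is small when $s$ is small.

## 4 Numerical Illustration of the Critical Bandwidth

### 4.1 Bartlett and Parzen kernels

Table 1 evaluates (1) by numerical quadrature. For any nonnegative kernel satisfying Assumption 3, $\hat K\le\hat K(0)$ implies $1/2\le b_K\int K\le1$.

Table 1: Critical ratios $B/n$

| Kernel | $\hat K(\omega)$ | $b_K$ | Value |
|---|---|---|---|
| Bartlett | $\left(\frac{\sin(\omega/2)}{\omega/2}\right)^2$ | $\frac1\pi\int_{\mathbb R}\frac{\sin^2x}{x^2+\sin^2x}\,dx$ | 0.63 |
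| Parzen | $\frac34\left(\frac{\sin(\omega/4)}{\omega/4}\right)^4$ | $\frac2\pi\int_{\mathbb R}\frac{\sin^4x}{x^4+\sin^4x}\,dx$ | 0.80 |

### 4.2 The untapered weight

Without tapering, the weight exists only when $T<n$, which lies outside Assumption 4. For a nonrandom pilot, a simpler argument gives the same comparison.

**Proposition 6** *Let Assumptions 1 and 2 hold with $\tau_n=1$. Let $\mathcal K=\mathbf 1\mathbf 1'$ and $T/n\to\rho\in(0,1)$. For any nonrandom sequence of partitions $\gamma\ne\gamma_0$, the probability that $Q(\gamma_0\mid\gamma)<Q(\gamma\mid\gamma)$ tends to one if $\rho<1/2$ and to zero if $\rho>1/2$.*

This agrees with a pattern in Tables 2, 5 and 8 of ZKH. With error autocorrelation $0.75$, the untapered weight improves on Euclidean $K$-means in all eight designs with $T<n/2$. At $(n,T)=(270,100)$, for example, it lowers the misclassification rate from $0.2708$ to $0.1166$. In the only design with $T>n/2$, namely $(180,100)$, it raises the rate from $0.3438$ to $0.3643$. The agreement is only suggestive, because those experiments use non-Gaussian errors and an estimated pilot.

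## 5 Conclusion

In long Gaussian panels with persistently separated groups and a bandwidth proportional to $n$, iterated weighted $K$-means has a sharp critical bandwidth $b_Kn$. Below it, exact recovery requires nothing of the pilot. Above it, the iteration recovers the truth only when it starts there. Our proofs do not cover non-Gaussian errors, covariates, or the boundary cases $b\in\{0,b_K,\infty\}$.

## 6 Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $n$. We write $D_x=\operatorname{diag}(x)$, $\|\cdot\|$ for the Euclidean, $L^2$ or operator norm, and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm.

We use two bounds of Schur. The *Schur test* bounds the norm of a matrix or integral kernel by the geometric mean of its largest absolute row and column sums. The *product bound* states that $\|E\star F\|\le\max_tE_{tt}\,\|F\|$ when $E\succeq0$ (Horn and Johnson, 1991, Chapter 5).

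### 6.1 Technical lemmas

**Lemma 7 (Gaussian concentration)** *Let $X$ be a centered Gaussian vector with covariance at most $C_0I$, and let $P(X\in\mathcal E)\ge1/2$. Let $f$ be $\theta$-Lipschitz on $\mathcal E$. Conditionally on $X\in\mathcal E$, $f(X)$ has variance at most $C\theta^2$, and it deviates from its mean by more than $x$ with probability at most $Ce^{-cx^2/\theta^2}$.*

This follows by applying Vershynin (2018, Theorem 5.2.2) to a Lipschitz extension of $f$.

**Lemma 8 (Davidson and Szarek, 2001, Theorem II.13; Halko et al., 2011, Proposition A.3)** *Let $X$ be an $N\times k$ standard Gaussian matrix with $N\ge4$. Then $P(\|X\|>\sqrt N+\sqrt k+x)\le e^{-x^2/2}$. If $k\le N/2$ and $0<\eta<1/(2e)$, the smallest singular value of $X$ is below $\eta\sqrt N$ with probability at most $(2e\eta)^{N/2}$.*

Let $\phi_r=(\phi(t/B-r))_{t\le T}$, and define $U:\mathbb R^T\to L^2(\mathbb R)$ by
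$$
(Uz)(r)=n^{-1/2}\phi_r'z.
$$
Then $U'U=\mathcal K/n$, and $Uz$ vanishes outside $[-1,T/B]$. Let $\Pi$ be the projection that averages over the blocks of Assumption 2(c). Separately, divide the periods into consecutive *windows* of length $B$, the last possibly shorter. Let $\|x\|_*$ be $n^{-1/2}$ times the largest Euclidean norm of $x$ on a window.

**Lemma 9** *Under Assumptions 1–4:*

*(i) $\|U\|\le C$, $\|UD_x\|\le C\|x\|_*$, and $\|UD_x\|_F^2=\|x\|^2/n$.*

*(ii) $\|U(I-\Pi)\|\le C\ell/n$.*

*(iii) $\|U\mathbf 1\|^2=(\kappa+o(1))T$, and $(\mathbf 1'z)^2\le(T/\kappa_n)\|Uz\|^2$ for all $z$, where $\kappa_n\to\kappa$.*

*(iv) $\|\Sigma^{-1}x\|_\infty\le C\|x\|_\infty$.*

**Proof.** (i) The matrix $\mathcal K$ is block tridiagonal with respect to the windows $W$, and its entries are bounded by one. Hence
$$
\|U(x\star z)\|^2\le\frac3n\sum_W\Big(\sum_{t\in W}|x_tz_t|\Big)^2\le3\|x\|_*^2\|z\|^2.
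$$
Taking $x=\mathbf 1$ bounds $\|U\|$. The last identity follows from $K(0)=1$.

(ii) Suppose $\Pi z=0$. The partial sums $\sigma_t=\sum_{s\le t}z_s$ vanish at the end of each block, so $\|\sigma\|\le2\ell\|z\|$. Summation by parts gives $\phi_r'z=-\sum_t\sigma_td_t(r)$, where $d_t(r)=\phi((t+1)/B-r)-\phi(t/B-r)$. Since $\phi$ has bounded variation, $\sum_t|d_t(r)|\le C$ and $\int|d_t(r)|\,dr\le C/B$. The Schur test gives $\|Uz\|^2\le C\|\sigma\|^2/(nB)$.

(iii) The first claim follows from a Riemann sum for $\int K$. For the second, note that $\int Uz=n^{-1/2}(\int\phi)\mathbf 1'z$ and $(\int\phi)^2=\hat K(0)$. Apply the Cauchy–Schwarz inequality on $[-1,T/B]$.

(iv) We use the conjugation argument of Combes and Thomas (1973). Fix $t_0$, and put $w_t=(1+|t-t_0|/R)^{-1}$ with $R=2C_0^2$. Since $|w_s/w_t-1|\le|s-t|/R$, the Schur test gives $\|D_w\Sigma D_w^{-1}-\Sigma\|\le1/(2C_0)$. Thus $\|D_w\Sigma^{-1}D_w^{-1}\|\le2C_0$, and
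$$
|(\Sigma^{-1}x)_{t_0}|\le\|D_w\Sigma^{-1}x\|\le2C_0\|w\|\,\|x\|_\infty\le C\|x\|_\infty.\qquad■
$$

The next lemma concerns a tapered matrix built from noise alone. Its exponential probability bound permits a union bound over pilots.

**Lemma 10** *Let Assumptions 1–4 hold, and let $n-2G\le N\le n$. Let the rows of the $N\times T$ matrix $X$ and the vectors $\xi_1,\dots,\xi_{2G}$ be i.i.d. $N(0,\Sigma)$. Put $\Sigma_X=(X'X/n)\star\mathcal K$ and $A=\Sigma_X^{-1}$. For each $L>0$ there is a constant $C$ with the following property. For each $\epsilon>0$ and all large $n$, with probability at least $1-e^{-Ln}$, the quantities $\|A\|$, $\|A^{-1}\|$ and $\|\xi_j\|_*$ are at most $C$, and all the vectors*
$$
\begin{aligned}
&\Pi(\delta_g\star A\delta_h)-m\Omega_{gh}\mathbf 1, &&\Pi(\delta_g\star A\xi_j),\\
&U(\xi_j\star A\xi_k)-m1\{j=k\}U\mathbf 1,\qquad &&U(\xi_j\star A\delta_g)
\end{aligned} \tag{4}
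$$
*have norm at most $\epsilon\sqrt T$.*

**Proof.** Constants may depend on $L$ but not on $\epsilon$.

*Step 1: Regularity.* Call a vector $x$ regular if $\|x\|_*\le C$. Call $X$ regular if $\Sigma_X\succeq I/C$ and every submatrix of at most $2B+1$ consecutive columns has norm at most $C\sqrt n$. We claim that, for large $C$, each of $X,\xi_1,\dots,\xi_{2G}$ is irregular with probability at most $e^{-(L+1)n}$. The upper bounds follow from Lemma 8, a union bound, and $\log T=o(n)$.

For the lower bound, write
$$
z'\Sigma_Xz=\frac1n\int\|X(\phi_r\star z)\|^2dr. \tag{5}
$$
Let $d$ exceed the degree of every piece of $\phi$. Let $\psi$ be the $d$-th finite difference of $\phi$ with a small fixed step, and define $\psi_r$ in the same way as $\phi_r$. The function $\psi$ is nonzero in $L^2$ and vanishes outside short intervals around the knots. For a small enough step, $\psi_r$ is therefore supported on a set $I_r$ of at most $N/2$ periods. As $r$ varies, $I_r$ takes at most $CT$ values.

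By Lemma 8 with small $\eta$, all the column submatrices $X_{I_r}$ have smallest singular value at least $c\sqrt n$ with the required probability. Since $\psi_r$ is a combination of shifts of $\phi_r$, (5) then gives
$$
4^d\,z'\Sigma_Xz\ge\frac1n\int\|X(\psi_r\star z)\|^2dr\ge c\|z\|^2\int\psi^2.
$$
This proves the claim. Equation (5) also shows that $\|\Sigma_X\|\le C$ for regular $X$.

For regular $X$, expand $A$ in a Neumann series in the block tridiagonal matrix $I-\Sigma_X/C$. As in Demko et al. (1984), the block of $A$ between windows $k$ and $l$ has norm at most $Ce^{-c|k-l|}$. In particular,
$$
\|Ax\|_*\le C\|x\|_*. \tag{6}
$$
For regular $X$ and $\tilde X$, put
$$
\Upsilon=\Sigma_X-\Sigma_{\tilde X}=n^{-1}\{(X-\tilde X)'X+\tilde X'(X-\tilde X)\}\star\mathcal K.
$$
The bound on consecutive columns gives $\|\Upsilon\|_F\le C\|X-\tilde X\|_F/\sqrt n$. Because $\Upsilon$ is banded, $\|\Upsilon w\|\le C\sqrt n\|w\|_*\|\Upsilon\|_F$. Together with $A-\tilde A=-A\Upsilon\tilde A$ and (6), this shows that
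$$
(X,x)\mapsto Ax\ \text{ is }C\text{-Lipschitz on regular pairs.} \tag{7}
$$

*Step 2: An equation for the mean of $A$.* Write $\xi=\xi_1$, and let $E_1$ denote expectation conditional on $X$ and $\xi$ being regular. They remain independent under this conditioning. Put $\bar A=E_1A$ and $\Sigma^\flat=E_1\xi\xi'$. The Cauchy–Schwarz inequality gives $\|\Sigma^\flat-\Sigma\|\to0$. Define the positive semidefinite operators
$$
\mathcal N=UD_\xi AD_\xi U',\qquad\bar{\mathcal N}=U(\Sigma\star\bar A)U'.
$$
By the product bound, $\|E_1\mathcal N-\bar{\mathcal N}\|\to0$ and $\|\bar{\mathcal N}\|\le C$.

The kernel of $\mathcal N$ is $(\phi_r\star\xi)'A(\phi_{r'}\star\xi)/n$. By Step 1, it is bounded by $Ce^{-c|r-r'|}$ and is $Cn^{-1/2}$-Lipschitz in $(X,\xi)$. Fix a small $\theta>0$, and split the centered kernel according to whether its absolute value exceeds $\theta$. By Lemma 7, the large part has expected squared Frobenius norm at most $CT^2e^{-c\theta^2n}\to0$. By the Schur test, the small part has operator norm at most $C\theta\log(1/\theta)$. Hence
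$$
E_1\|\mathcal N-\bar{\mathcal N}\|^2\to0. \tag{8}
$$

Now append $\xi$ to the rows of $X$, and put $A_+=(A^{-1}+D_\xi U'UD_\xi)^{-1}$. The identity $I=A_+^{-1}A_+$ is a sum of $N+1$ exchangeable terms. The term for $\xi$ is
$$
D_\xi U'UD_\xi A_+=D_\xi U'(I+\mathcal N)^{-1}UD_\xi A.
$$
Let $\mathcal E_*$ be the event that $(X,\xi)$ is regular under every permutation of the $N+1$ vectors. This event is exchangeable, and its complement has probability at most $2(N+1)e^{-(L+1)n}$. For unit vectors $x$ and $y$,
$$
x'y=(N+1)\,E\big[(UD_x\xi)'(I+\mathcal N)^{-1}(UD_{Ay}\xi)\mid\mathcal E_*\big].
$$
Lemma 9(i) and normality give $E\|UD_x\xi\|^4\le C\|x\|^4/n^2$ for every fixed $x$. So $n\|UD_x\xi\|\,\|UD_{Ay}\xi\|$ has bounded second moment under $E_1$. By the Cauchy–Schwarz inequality and (8), we may replace the expectation by $E_1$ and $\mathcal N$ by $\bar{\mathcal N}$. The error is $o(1)$ uniformly in $x$ and $y$.

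Put $R=nU'(I+\bar{\mathcal N})^{-1}U$. Then $R\succeq0$ and $c\le R_{tt}\le1$. Since $E_1[D_\xi RD_\xi]=\Sigma^\flat\star R$, we obtain
$$
\|(\Sigma\star R)\bar A-I\|\to0.
$$
The kernel $K$ is Lipschitz, because $\phi$ is bounded and has bounded variation. Therefore
$$
|R_{st}-R_{ss}|\le\{2-2K((s-t)/B)\}^{1/2}\le C(|s-t|/n)^{1/2}.
$$
Assumption 1 and the Schur test give $\|\Sigma\star R-\operatorname{diag}(R)\Sigma\|\to0$. With $\mu_t=1/R_{tt}\in[1,C]$, it follows that
$$
\|\Sigma\bar A-D_\mu\|\to0. \tag{9}
$$

*Step 3: Identification of $\mu$.* Let $\Psi=\Sigma\star\bar A$. Its row sums are $(\Sigma\bar A)_{tt}=\mu_t+o(1)$, uniformly in $t$. If $z=\Pi z$ and $I(t)$ is the block containing $t$, then
$$
|z'(D_{\Psi\mathbf 1}-\Psi)z|=\frac12\Big|\sum_{s,t}\Psi_{st}(z_s-z_t)^2\Big|
\le C\sum_tz_t^2\sum_{s\notin I(t)}|\Sigma_{st}|\le C\frac{\log\ell}{\ell}\|z\|^2.
$$
Combining this with Lemma 9(ii) gives
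$$
\|\bar{\mathcal N}-UD_\mu U'\|\to0. \tag{10}
$$

For $x\in\mathbb R^T$, define
$$
\mathcal L=e^{D_x/2}U'Ue^{D_x/2},\qquad\Lambda=\mathcal L(I+\mathcal L)^{-1},\qquad F(x)=\log\det(I+\mathcal L).
$$
The gradient of $F$ has entries $\Lambda_{tt}$, and its Hessian is $\operatorname{diag}(\Lambda)-\Lambda\star\Lambda$. The matrix $\Lambda\star\Lambda$ has nonnegative entries and row sums $(\Lambda^2)_{tt}$. On any fixed cube $\|x\|_\infty\le C$, the Hessian is therefore bounded below by
$$
\operatorname{diag}(\Lambda-\Lambda^2)\succeq c\operatorname{diag}(\mathcal L)\succeq(c/n)I. \tag{11}
$$

We evaluate the gradient at two points. At $x=\log\mu$, (10) gives $n\Lambda_{tt}=\mu_tR_{tt}+o(1)=1+o(1)$, uniformly in $t$.

At $x=(\log m)\mathbf 1$, we use Riemann sums. For fixed $j\ge1$, uniformly over $t$ farther than $jB$ from both ends of the sample,
$$
n[(\mathcal K/n)^j]_{tt}\to\frac1{2\pi}\int\hat K\,(b\hat K)^{j-1}.
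$$
Approximate $s\mapsto1/(1+ms)$ within $\theta$ by a polynomial on a bounded interval containing the spectrum of $\mathcal K/n$ and the range of $b\hat K$. This changes $n\Lambda_{tt}$ by at most $m\theta$. For all but $O(B)=o(T)$ periods, $n\Lambda_{tt}$ is thus within $2m\theta+o(1)$ of
$$
\frac1{2\pi}\int\frac{m\hat K}{1+mb\hat K}=\frac{\beta(\chi)}b=1.
$$
For the remaining periods, $0\le n\Lambda_{tt}\le m$.

Hence $\|n\nabla F-\mathbf 1\|=o(\sqrt T)$ at both points. The strong convexity in (11) yields $\|\mu-m\mathbf 1\|=o(\sqrt T)$. By (9) and the boundedness of the entries of $\delta_h$,
$$
\|\bar A\delta_h-m\Sigma^{-1}\delta_h\|=o(\sqrt T),\qquad\|(\Sigma^\flat\star\bar A)\mathbf 1-m\mathbf 1\|=o(\sqrt T). \tag{12}
$$

*Step 4: Concentration.* Condition on $X$ and all the $\xi_j$ being regular. This conditioning is invariant under changing the sign of any $\xi_j$. By this symmetry, (12), and Assumption 2(c), each vector in (4) has a mean of norm $o(\sqrt T)$.

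By (6), (7) and Lemma 9(i), each vector is a $C$-Lipschitz function of $(X,\xi_1,\dots,\xi_{2G})$. The two in the first row lie in a space of dimension at most $T/\ell$, so Lemma 7 bounds their total variance by $CT/\ell$. For the two in the second row, the value at each $r$ is also $C$-Lipschitz. Their total variance is therefore at most $C(T/B+1)$.

Each norm in (4) thus has conditional mean $o(\sqrt T)$ and is $C$-Lipschitz. By Lemma 7, it exceeds $\epsilon\sqrt T$ with conditional probability at most $Ce^{-c\epsilon^2T}$. Since $T/n\to\infty$, the lemma follows. ■

### 6.2 Proofs of Main Results

**Proof of Theorem 1.** Fix $\gamma$ and $a\perp\mathbf 1$. We first show that the relative error in (2) is at most $C\epsilon$ with probability at least $1-e^{-Ln}$, uniformly in $(\gamma,a)$.

Let $\mathcal V$ be the span of $a$ and the demeaned indicators of $\gamma$ and $\gamma_0$. It has dimension less than $2G$ and is invariant under $S$ and $M_\gamma$. Let $\{p_j\}$ be an orthonormal basis of $M_\gamma\mathcal V$. For $u\in\mathcal V$, write
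$$
y_u=Y'u=f_u+\xi_u,\qquad f_u=\sum_{g<G}(Z'u)_g\delta_g,\qquad\xi_u=\sum_iu_iv_i.
$$
Applying $Y'$ to an orthonormal basis of the orthogonal complement of $\mathcal V+\operatorname{span}(\mathbf 1)$ gives $N\ge n-2G$ i.i.d. $N(0,\Sigma)$ vectors. They are independent of the $\xi_u$. Take them as the rows of $X$ in Lemma 10, and take the $\xi_j$ from an orthonormal basis of $\mathcal V$. Then
$$
w'\hat\Sigma(\gamma)w=w'A^{-1}w+\sum_j\|U(y_{p_j}\star w)\|^2.
$$
We work on the event of Lemma 10, where $\hat\Sigma(\gamma)$ is invertible.

Put $\langle u,\tilde u\rangle=u'(I+S)\tilde u$ and $|u|^2=\langle u,u\rangle$. By linearity, for $u\in\mathcal V$ and $p\in\mathcal V$ with $\|p\|=1$,
$$
\|\Pi(\delta_g\star Ay_u)-m(\Omega Z'u)_g\mathbf 1\|\le C\epsilon\sqrt T|u|, \tag{13}
$$
$$
\|U(\xi_p\star Ay_u)-m(p'u)U\mathbf 1\|\le C\epsilon\sqrt T|u|. \tag{14}
$$
Summing over periods, with Lemma 9(iii) in the case of (14), gives
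$$
y_u'Ay_u=mT|u|^2+O(\epsilon T|u|^2). \tag{15}
$$

Now take $u=(I+S)^{-1}H_\gamma a\in\mathcal V$ and $k_j=\langle p_j,u\rangle$. The definition of $H_\gamma$ gives
$$
a=u+\chi\sum_jk_jp_j,\qquad q:=a'H_\gamma a=|u|^2+\chi\sum_jk_j^2.
$$
Since $y_a'\hat\Sigma(\gamma)^{-1}y_a=\max_w\{2y_a'w-w'\hat\Sigma(\gamma)w\}$, this quadratic form is the maximum over $w$ of
$$
\{2y_u'w-w'A^{-1}w\}+\sum_j\big\{2\chi k_j\,y_{p_j}'w-\|U(y_{p_j}\star w)\|^2\big\}. \tag{16}
$$

*Upper bound.* The first term is at most $y_u'Ay_u$. By Lemma 9(iii), the $j$-th summand is at most $T\chi^2k_j^2/\kappa_n$. Since $\chi^2/\kappa=m\chi$, (15) bounds the maximum by $mTq(1+C\epsilon)$.

*Lower bound.* We choose $w=Ay_u+w_1$ so that
$$
\Pi(\delta_g\star w)=m(\Omega Z'u)_g\mathbf 1\quad\text{for every }g<G. \tag{17}
$$
To do so, let $w_1$ be a linear combination of the vectors $\Sigma^{-1}\delta_h$ on each block. The coefficients solve a linear system whose matrix converges to $\Omega$ uniformly over blocks. By (13) and Lemma 9(iv), $\|w_1\|\le C\epsilon\sqrt T|u|$. Also $\|w\|\le C\sqrt T|u|$.

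Equation (17) gives $\Pi(f_{p_j}\star w)=m(p_j'Su)\mathbf 1$. Since $\|f_{p_j}\|_\infty\le C\sqrt n$, Lemma 9(ii) gives
$$
\|U(I-\Pi)(f_{p_j}\star w)\|\le C\ell n^{-1/2}\sqrt T|u|=o(\sqrt T|u|).
$$
Adding the noise part, and using (14) and $\|UD_{\xi_{p_j}}\|\le C$, we find
$$
\|U(y_{p_j}\star w-mk_j\mathbf 1)\|\le C\epsilon\sqrt T|u|.
$$
By Lemma 9(iii), $y_{p_j}'w=mTk_j+O(\epsilon T|u|)$. The $j$-th summand in (16) therefore equals
$$
2m\chi Tk_j^2-m^2\kappa Tk_j^2+O(\epsilon Tq)=m\chi Tk_j^2+O(\epsilon Tq).
$$
The first term equals $y_u'Ay_u-w_1'A^{-1}w_1$. By (15), the maximum is at least $mTq(1-C\epsilon)$.

*Uniformity.* Take a $1/4$-net of the unit sphere of $\mathbf 1^\perp$ with at most $9^n$ points. The norm of a symmetric operator is at most twice the largest absolute value of its quadratic form on this net. Apply the preceding bounds to $a=H_\gamma^{1/2}x$ for each net point $x$ and each of the at most $G^n$ partitions. With $L=1+\log(9G)$, the total failure probability is at most $e^{-n}$. Since $\epsilon$ is arbitrary, (2) follows. ■

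**Proof of Theorem 2.** We work on the event in Theorem 1, with $\epsilon$ small. Define
$$
\hat\Delta(\lambda\mid\gamma)=\frac{Q(\lambda\mid\gamma)-Q(\gamma\mid\gamma)}{mT},\qquad\Delta(\lambda\mid\gamma)=\operatorname{tr}\{(M_\lambda-M_\gamma)H_\gamma\}.
$$
Let $P$ project onto the sum of the ranges of $P_\lambda$ and $P_\gamma$. Put $P_1=P-P_\lambda$ and $P_2=P-P_\gamma$. These are projections of a common rank less than $G$, with ranges in $\mathbf 1^\perp$, and $M_\lambda-M_\gamma=P_1-P_2$.

Since $H_\gamma^{-1}\succeq\chi P_2$, we have $\operatorname{tr}(P_2H_\gamma)\le G/\chi$. Applying (2) to orthonormal bases of the two ranges gives, for all $\lambda$ and $\gamma$,
$$
(1-\epsilon)\Delta-C\epsilon\le\hat\Delta\le(1+\epsilon)\Delta+C\epsilon. \tag{18}
$$
If $\gamma\ne\gamma_0$, some group of $\gamma$ meets two true groups. The indicator $z$ of some true group $g<G$ then satisfies $\|M_\gamma z\|^2\ge1/2$. Conversely, $\|M_\gamma z\|^2\le\operatorname{dist}(\gamma,\gamma_0)$ for every true indicator $z$. Thus
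$$
c\le\operatorname{tr}(M_\gamma S)\le C\operatorname{dist}(\gamma,\gamma_0)\qquad(\gamma\ne\gamma_0). \tag{19}
$$

*The truth is a fixed point.* By (3), $H_{\gamma_0}=(1-\nu)I+\nu P_{\gamma_0}+S$. For $\lambda\ne\gamma_0$,
$$
\Delta(\lambda\mid\gamma_0)=\nu\operatorname{tr}(M_\lambda P_{\gamma_0})+\operatorname{tr}(M_\lambda S)\ge c.
$$
By (18), $\gamma_0$ is its own unique update.

*The truth against the pilot.* Take $\lambda=\gamma_0\ne\gamma$. Write $P_2=OO'$, where $O$ has orthonormal columns, and put
$$
\Theta=O'SO,\qquad\Xi=O'P_{\gamma_0}O,\qquad W=\{(1+\chi)I+\chi\Theta\}^{-1}.
$$
The range of $P$ is invariant under $S$, and $M_\gamma$ acts on it as $OO'$. On this range, the Woodbury identity gives
$$
H_\gamma=(I+S)-\chi(I+S)OWO'(I+S).
$$
Since $SP_1=0$ and $O'P_1O=I-\Xi$,
$$
\operatorname{tr}(P_1H_\gamma)=\operatorname{tr}\{I-\chi W(I-\Xi)\},\qquad\operatorname{tr}(P_2H_\gamma)=\operatorname{tr}\{W(I+\Theta)\}.
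$$
Subtracting yields
$$
\Delta(\gamma_0\mid\gamma)=\operatorname{tr}\big[W\{(\chi-1)\Theta+\chi\Xi\}\big]. \tag{20}
$$
When $\tau_n=1$, Assumption 2 gives $S\succeq cn(P_{\gamma_0}-\mathbf 1\mathbf 1'/n)$, so $0\preceq\Xi\preceq C\Theta/n$. Therefore
$$
\Delta(\gamma_0\mid\gamma)=\{\chi-1+O(1/n)\}\operatorname{tr}(W\Theta).
$$
By (19), $\operatorname{tr}\Theta=\operatorname{tr}(M_\gamma S)\ge c$, and hence $c\le\operatorname{tr}(W\Theta)\le G/\chi$. With (18), this proves the inequalities in (a) and (b). In case (b), $\gamma_0$ is not an update of any incorrect partition, so it is never reached.

*Convergence in case (a).* We use a regularized form of the determinant criterion of Friedman and Rubin (1967):
$$
\Phi(\gamma)=\log\det(I+\nu M_\gamma SM_\gamma)\ge0.
$$
Because $M_\gamma$ has rank $n-G$,
$$
\log\det H_\gamma^{-1}=\Phi(\gamma)+(n-G)\log(1+\chi)-\log\det(I+S).
$$
Concavity of the log determinant then gives $\Phi(\lambda)-\Phi(\gamma)\le\chi\Delta(\lambda\mid\gamma)$.

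If $\lambda$ is an update of $\gamma\ne\gamma_0$, then $\hat\Delta(\lambda\mid\gamma)\le\hat\Delta(\gamma_0\mid\gamma)\le-c$. By (18), $\Delta(\lambda\mid\gamma)\le-c/2$. So $\Phi$ decreases by a fixed amount at each step until $\gamma_0$ is reached. Since $S$ has rank $G-1$, (19) bounds the initial value of $\Phi$ by $C\log\{1+\operatorname{dist}(\gamma,\gamma_0)\}$. ■

**Proof of Corollary 3.** Rescaling replaces $Y$ by $YD_s$ and $\hat\Sigma(\gamma)$ by $D_s\hat\Sigma(\gamma)D_s$. This leaves $Q$ unchanged, so Theorem 2 applies. ■

**Proof of Theorem 4.** Theorem 1 allows $\epsilon$ to tend to zero slowly in (18). We argue on events of probability approaching one and omit the hats on $\gamma$ and $\lambda$. Since $\Delta(\gamma^*\mid\gamma)$ is bounded, (18) gives
$$
\Delta(\lambda\mid\gamma)\le\Delta(\gamma^*\mid\gamma)+o(1). \tag{21}
$$

(a) Put $k=\operatorname{dist}(\gamma,\gamma_0)$. Theorem 2 covers $k=0$, so let $k\ge1$. Let $z$, $z^\gamma$ and $z^*$ indicate the first group of $\gamma_0$, $\gamma$ and $\gamma^*$, with matched labels. Put $x=J_\gamma z$. By (3),
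$$
\Delta(\lambda\mid\gamma)=\nu\operatorname{tr}(M_\lambda P_\gamma)+\frac{\|M_\lambda x\|^2-\|M_\gamma x\|^2}{\Omega^{-1}+\nu\|M_\gamma z\|^2}.
$$
The denominator is at most $Ck$, and $\operatorname{tr}(M_{\gamma^*}P_\gamma)\le Ck/n$. Hence (21) implies
$$
\|M_\lambda x\|^2\le\|M_{\gamma^*}x\|^2+o(k). \tag{22}
$$
We have $x_i=(1-\nu)z_i+\nu z_i^\gamma+O(k/n)$. Because $\nu\ne1/2$, this gives $\|x-z^*\|_\infty\le1/2-c$ and $\|x-z^*\|^2\le Ck$.

By (22), $\|P_\lambda x-z^*\|^2\le Ck=o(n)$. The two group means of $x$ under $\lambda$ must therefore be $o(1)$ and $1+o(1)$. Label $\lambda$ accordingly and hold these means fixed. Moving each unit on which $\lambda$ and $\gamma^*$ disagree to its group in $\gamma^*$ lowers the sum of squares by at least $c$ per unit. Thus
$$
\|M_\lambda x\|^2\ge\|M_{\gamma^*}x\|^2+c\operatorname{dist}(\lambda,\gamma^*),
$$
and (22) proves the claim.

(b) Write $\tilde P=P-\mathbf 1\mathbf 1'/n$ for each partition projection. The hypothesis gives $\|\tilde P_\gamma\tilde P_{\gamma_0}\|\to0$. On $\mathbf 1^\perp$, we have $H_\gamma^{-1}=(1+\chi)I-\tilde P_{\gamma_0}-\chi\tilde P_\gamma+o(1)$ in operator norm. Inverting gives
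$$
H_\gamma=\frac I{1+\chi}+\frac{\tilde P_{\gamma_0}+\chi^2\tilde P_\gamma}{\chi(1+\chi)}+o(1).
$$
By (21),
$$
\operatorname{tr}(\tilde P_\lambda\tilde P_{\gamma_0})+\chi^2\operatorname{tr}(\tilde P_\lambda\tilde P_\gamma)\ge(G-1)\max(1,\chi^2)-o(1).
$$
The two traces are nonnegative and sum to at most $G-1+o(1)$. Since $\chi\ne1$, we get $\operatorname{tr}(\tilde P_\lambda\tilde P_{\gamma^*})\to G-1$. Equivalently, $\operatorname{tr}(M_\lambda P_{\gamma^*})\to0$.

Let $n_{jg}$ count the units in group $j$ of $\lambda$ and group $g$ of $\gamma^*$, and put $n_j=\sum_gn_{jg}$. Then
$$
\sum_j\big(n_j-\max_gn_{jg}\big)\le\sum_{j,g}n_{jg}\Big(1-\frac{n_{jg}}{n_j}\Big)\le n\operatorname{tr}(M_\lambda P_{\gamma^*})=o(n). \tag{23}
$$
Every group of $\gamma^*$ has at least $cn$ units, so each must be the plurality in some group of $\lambda$. Matching by plurality is then a bijection, and $\operatorname{dist}(\lambda,\gamma^*)=o(n)$. ■

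**Proof of Proposition 5.** Here $S=s_n\tilde P_{\gamma_0}$ with $s_n\to s$. Equations (18) and (20) do not require $\tau_n=1$. The latter becomes
$$
\Delta(\gamma_0\mid\gamma)=\frac{\Xi\{\chi(1+s_n)-s_n\}}{1+\chi+\chi s_n\Xi},\qquad\Xi=\operatorname{tr}(M_\gamma P_{\gamma_0})\le1.
$$
By the argument at (23), $\Xi$ is bounded away from zero when $\operatorname{dist}(\gamma,\gamma_0)\ge\eta n$. The result follows from (18) and the monotonicity of $\beta$. ■

**Proof of Proposition 6.** Use the decomposition in the proof of Theorem 1, with $\mathcal V$ spanned by the demeaned indicators of $\gamma$ and $\gamma_0$. Now $nA^{-1}=X'X$ is Wishart and is independent of the $y_u$. For nonrandom nonzero $u\in\mathcal V$, the ratio $n\,y_u'\Sigma^{-1}y_u/y_u'Ay_u$ is chi-squared with $N-T+1$ degrees of freedom. Also, $y_u'\Sigma^{-1}y_u$ is noncentral chi-squared and equals $T|u|^2(1+o_p(1))$.

Put $m=1/(1-\rho)$. Since $\mathcal V$ has bounded dimension, polarization shows that the matrix $\mathcal G$ of the form $u\mapsto y_u'Ay_u$ lies between $(1\pm o_p(1))mT(I+S)$ in the positive semidefinite order. By the Woodbury identity, the corresponding matrix for $\hat\Sigma(\gamma)^{-1}$ is $(\mathcal G^{-1}+M_\gamma/n)^{-1}$.

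Thus (2) holds on $\mathcal V$ with $\chi=m\rho=\rho/(1-\rho)$. The comparison in (18)–(20) uses only this subspace, and $\chi<1$ exactly when $\rho<1/2$. ■

## References

[1] Bai, Z., & Silverstein, J. W. (2010). Spectral Analysis of Large Dimensional Random Matrices. Springer.

[2] Bickel, P. J., & Levina, E. (2008). Regularized estimation of large covariance matrices. Annals of Statistics, 36(1), 199–227.

[3] Bonhomme, S., & Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. Econometrica, 83(3), 1147–1184.

[4] Chen, X., & Zhang, A. Y. (2021). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

[5] Combes, J. M., & Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Communications in Mathematical Physics, 34, 251–270.

[6] Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In Handbook of the Geometry of Banach Spaces, Vol. 1, 317–366. North-Holland.

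[7] Davis, D., Díaz, M., & Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

[8] Demko, S., Moss, W. F., & Smith, P. W. (1984). Decay rates for inverses of band matrices. Mathematics of Computation, 43, 491–499.

[9] Friedman, H. P., & Rubin, J. (1967). On some invariant criteria for grouping data. Journal of the American Statistical Association, 62, 1159–1178.

[10] Halko, N., Martinsson, P. G., & Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. SIAM Review, 53(2), 217–288.

[11] Horn, R. A., & Johnson, C. R. (1991). Topics in Matrix Analysis. Cambridge University Press.

[12] Jurczak, K. (2015). Weak convergence of the empirical spectral distribution of ultra-high-dimensional banded sample covariance matrices. arXiv:1508.01101.

[13] Kanter, I., & Sompolinsky, H. (1987). Associative recall of memory without errors. Physical Review A, 35(1), 380–392.

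[14] Kiefer, N. M., & Vogelsang, T. J. (2005). A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. Econometric Theory, 21(6), 1130–1164.

[15] Lederman, R. R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A., & Bendory, T. (2026). The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

[16] Ledoit, O., & Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. Journal of Multivariate Analysis, 88(2), 365–411.

[17] Vershynin, R. (2018). High-Dimensional Probability. Cambridge University Press.

[18] Zhang, Z., Kao, C., & Hwang, J. (2025). High-dimensional weighted K-means with serial dependence. University of Connecticut, Department of Economics Working Paper 2025-09.
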